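\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Uad}{\mathcal U_{\mathrm{ad}}}

\title{Optimal exponential decay for a bilinear controlled wave equation under box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the exponential decay rate of the wave equation $\ddot y+\kappa\dot y=\Delta y+uy$, $\kappa\ge0$, on a bounded domain, over all space-time controls with values in a fixed interval. The equation is assumed to be underdamped at the midpoint of this interval. We prove that all nonzero, sufficiently regular initial states have the same optimal rate, and that it strictly exceeds $\kappa/2$. In particular, such states of the undamped equation can be damped exponentially by arbitrarily small open-loop controls. In dimension one, the rate $\kappa/2$ can be exceeded exactly when the displacement is Lipschitz and the velocity is bounded. Our main result computes the optimal rate in two cases: when the interval is sufficiently narrow and its midpoint avoids a discrete set, and when it is sufficiently wide. The rate is then exactly that of a single oscillator at the fundamental frequency. It is attained by a control that is eventually bang-bang and constant in space, and it gives the exact damping threshold for stability under all admissible controls. For intermediate widths and exceptional midpoints we obtain only two-sided bounds.

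\medskip
\noindent\textbf{Keywords:} Bilinear control, wave equation, optimal decay rate, global optimality, absolute stability.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} 49K20, 93D23, 35L05, 49K30
\end{abstract}

\section{Introduction}

We study how fast the vibrations of an elastic structure can be suppressed by varying its stiffness between two fixed bounds. Stiffness switching is an established technique in structural control \cite{Onoda}. Its basic model is the oscillator with one degree of freedom,
\begin{equation}\label{eq:osc}
\ddot a+\omega^2a=v(t)\,a,\qquad |v|\le b .
\end{equation}
Let $\sigma_1=\sigma_1(\omega,b)$ be the largest exponential growth rate of \eqref{eq:osc}. By time reversal it is also the largest decay rate. For $b<\omega^2$ the extremal control is a square wave, and $\sigma_1$ is the unique positive root of
\begin{equation}\label{eq:root}
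\frac12\log\frac{\omega_+^2+\sigma^2}{\omega_-^2+\sigma^2}=\sigma\,(t_++t_-),\qquad
t_\pm=\frac1{\omega_\pm}\Big(\frac\pi2\pm\arctan\frac{\sigma}{\omega_\pm}\Big),\qquad
\omega_\pm=\sqrt{\omega^2\pm b}.
\end{equation}
In particular, $\sigma_1\sim b/(\pi\omega)$ as $b\to0$.

There are two reasons to doubt that this model describes a distributed structure. The rate $b/(\pi\omega)$ tends to zero at high frequency, so a state containing infinitely many modes might admit no exponential gain at all. On the other hand, a control that varies in space couples the modes, and might do better than any single oscillator. We show that the first doubt is unfounded for regular states, and that the second is unfounded in two ranges of parameters.

The system is
\begin{equation}\label{eq:state}
\begin{cases}
\ddot y+\kappa\dot y=\Delta y+u\,y,&\text{in }Q=(0,\infty)\times\Omega,\\
y=0,&\text{on }(0,\infty)\times\partial\Omega,\\
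y(0)=y_0,\quad\dot y(0)=y_1,&\text{in }\Omega,
\end{cases}
\end{equation}
with controls in
\[
\Uad:=\{u\in L^\infty(Q):\ \alpha\le u\le\beta\ \text{a.e.}\}.
\]
For a nonzero initial state, we consider the infinite-horizon problem
\begin{equation}\label{P}\tag{P}
\rho^*(y_0,y_1):=\sup_{u\in\Uad}\rho(u),\qquad
\rho(u):=\liminf_{t\to\infty}\Big(-\frac1t\log\|(y_u,\dot y_u)(t)\|_{H_0^1\times L^2}\Big).
\end{equation}
Our standing assumptions are the following.
\begin{itemize}
\item The set $\Omega\subset\R^n$ is open, bounded and connected. Its \emph{distinct} Dirichlet eigenvalues are $\lambda_1<\lambda_2<\cdots$, and $\varphi>0$ is the normalized first eigenfunction.
\item The numbers $\kappa\ge0$ and $\alpha<\beta$ are constants, and we put
\[
b:=\frac{\beta-\alpha}2,\qquad c:=\frac{\alpha+\beta}2+\frac{\kappa^2}4 .
\]
\item The equation is underdamped at the midpoint of the box, that is, $c<\lambda_1$. We write $\omega_k:=\sqrt{\lambda_k-c}$ and $\omega:=\omega_1$.
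\end{itemize}

Let $\sigma_*$ be the largest growth exponent of \eqref{eq:state} once the factor $e^{-\kappa t/2}$ is removed; see \eqref{eq:sigmastar}. We prove three results.
\begin{enumerate}
\item Every nonzero regular state (Definition~\ref{def:regular}) satisfies
\[
\rho^*=\frac\kappa2+\sigma_*,\qquad 0<\sigma_1\le\sigma_*\le\frac b{2\omega}.
\]
For $n=1$ this value is obtained exactly for data in $W^{1,\infty}\times L^\infty$, and all other finite-energy data have $\rho^*=\kappa/2$ (Theorem~\ref{thm:rate}).
\item The \emph{exact} equality $\sigma_*=\sigma_1$ holds if $c$ lies outside a discrete set and $b\le b_0(\Omega,c)$. It also holds, by a much simpler argument, if $b\ge2\omega^2$. In both cases we construct a global solution of \eqref{P} for regular data (Theorem~\ref{thm:main}).
\item In the same two cases, all admissible controls give square-integrable states if and only if $\kappa>2\sigma_1$ (Corollary~\ref{cor:stab}).
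\end{enumerate}

The first result rests on exciting the structure before damping it. Parametric resonance makes the fundamental mode dominant. The product $uy$ then acts as an additive force, which removes all other modes in finite time.

The main difficulty lies in the second result, which excludes any gain from spatial variations of the control. Averaging alone leaves an error $o(b)$ in the exponent, so it cannot give an equality. Standard second-order conditions do not apply either, since the candidate is bang-bang and there is no quadratic penalty on $u$. We add the extremal Lyapunov function of \eqref{eq:osc} to the squared $H^{1/2}\times H^{-1/2}$ norm of the higher modes. Near the fundamental mode, the second variation of this functional contains terms concentrated at the switching times. It is negative because a mode of frequency $\omega_k$ loses a fraction $(1-\omega/\omega_k)^2$ of the optimal gain. Away from the fundamental mode, averaging gives a strict loss. Nonresonance is used only in this last step.

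Our starting point is the work of El Mezegueldy and Dardour \cite{EMD}. They derive local optimality conditions for a quadratic cost associated with \eqref{eq:state}, with $\kappa=1$ and bounds in $L^2(0,\infty;L^\infty(\Omega))$. Controls in that class cannot change the exponential rate of an underdamped equation (Remark~\ref{rem:L2}), which leads us to constant bounds.

For feedback laws depending on time only, Ball and Slemrod \cite{BS} proved weak stabilization of undamped bilinear systems. M\"uller \cite{Muller} obtained strong convergence, with arbitrarily slow decay, for a class of them, and Ammari and Ouzahra \cite{AO} derived decay estimates from weak observability inequalities. The observability condition behind the usual uniform estimates fails for compact control operators; see the survey \cite{Ouz26}. Chambolle and Santosa \cite{CS} studied switching of the wave speed, and Ghisi, Gobbino and Haraux \cite{GGH} studied fast decay under time-dependent damping. Controllability results for bilinear wave equations are due to Ball, Marsden and Slemrod \cite{BMS}, Khapalov \cite{Kha}, Beauchard \cite{Bea}, Ouzahra \cite{Ouz19}, and Beauchard, Perrin and Pozzoli \cite{BPP}. These works do not address \eqref{P}. We know of no earlier determination of its value for a wave equation.

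Several of our tools are known. The solution of the scalar problem belongs to the theory of absolute stability and extremal norms \cite{Bar,ML}, and the bound $b/(2\omega)$ is of circle-criterion type; compare \cite{AlOr} for finite systems. Control near the ground state appears in \cite{Bea}, and the passage from an additive control to a multiplicative one appears in \cite{Ouz19}. Using the mass as a parameter to avoid resonances is familiar from normal form theory \cite{Bam}. We also use the generalized Berger--Wang formula of Shulman and Turovski\u{\i}, in the form given by Morris \cite{Mor}.

Section~\ref{sec:growth} contains the basic estimates and the scalar problem. Section~\ref{sec:attain} identifies the optimal rate with $\kappa/2+\sigma_*$. Section~\ref{sec:second} carries out the second-order analysis, and Section~\ref{sec:global} proves the main theorem. Section~\ref{sec:conclusion} lists what remains open.

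\section{Growth estimates for the state equation}\label{sec:growth}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $Q_T=(0,T)\times\Omega$, and $x_\pm=\max(\pm x,0)$. Let $\Lambda=(-\Delta-c)^{1/2}$ with Dirichlet conditions, and $X^s=D(\Lambda^{s+1})\times D(\Lambda^s)$. Thus $X^0$ is the energy space.

\begin{definition}\label{def:regular}
A state is \emph{regular} if it belongs to $X^s$ for some $s\ge0$ such that
\begin{equation}\label{eq:H}
|f|\le C\|\Lambda^sf\|\,\varphi\quad\text{a.e. in }\Omega,\qquad\text{for all }f\in D(\Lambda^s).
\end{equation}
When $n=1$, all states in $\mathcal L:=(W^{1,\infty}\cap H_0^1)\times L^\infty$ are also called regular.
\end{definition}

If $\partial\Omega$ is smooth, \eqref{eq:H} holds for $s>n/2+1$, by Sobolev embedding and Hopf's lemma. On a rectangular box it holds for $s>3n/2$, because $|\sin kx|\le k\sin x$ on $(0,\pi)$.

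The substitution $z=e^{\kappa t/2}y$, $v=u-(\alpha+\beta)/2$ preserves these classes of data and turns \eqref{eq:state} into
\begin{equation}\label{eq:z}
\ddot z+\Lambda^2z=vz,\qquad|v|\le b .
\end{equation}
Solutions with $v=0$ are called \emph{free}. We write $Z=(z,\dot z)$ and work mainly in $X:=X^{-1/2}$. The operator $B_v(z,p)=(0,vz)$ is bounded on $X$ and on $X^0$, so \eqref{eq:z} is well posed in both spaces. Let $U_v(t,s)$ be its propagator, $U_v(t)=U_v(t,0)$, and $S(t)=U_0(t)$. By submultiplicativity, the limit
\begin{equation}\label{eq:sigmastar}
\sigma_*:=\lim_{t\to\infty}\frac1t\log\sup_{|v|\le b}\|U_v(t)\|_{X\to X}
\end{equation}
exists. The number $\sigma_1$ is defined in the same way for \eqref{eq:osc}. With $J(z,p)=(z,-p)$, time reversal gives
\begin{equation}\label{eq:reverse}
U_{v(t-\cdot)}(t)=J\,U_v(t)^{-1}J .
\end{equation}

Put $\tilde z=\Lambda^{-1}\dot z$ and
\[
N=N[z]:=\|Z\|_X^2=\|\Lambda^{1/2}z\|^2+\|\Lambda^{1/2}\tilde z\|^2 .
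\]
If $\ddot z+\Lambda^2z=g$ with $g\in L^1_{\rm loc}(L^2)$, and $\vartheta$ is a free solution with state $\Theta$, then
\begin{equation}\label{eq:Ndot}
\dot N=2\langle g,\tilde z\rangle,\qquad \frac{\mathrm d}{\mathrm dt}(Z,\Theta)_X=\langle g,\tilde\vartheta\rangle .
\end{equation}
The inequality $\|f\|^2\le\|\Lambda^{1/2}f\|\,\|\Lambda^{-1/2}f\|$ gives
\begin{equation}\label{eq:holder}
\|z(t)-z(s)\|^2\le2|t-s|\sup N .
\end{equation}
If $z$ is free, then $\tilde z$ is free with the same $N$, so \eqref{eq:holder} applies to it as well.

\begin{lemma}\label{lem:circle}
We have $\sigma_1\le\sigma_*\le b/(2\omega)$. If $b\ge2\omega^2$, then $\sigma_*=\sigma_1=\sqrt{b-\omega^2}$. Every nonzero state in $X^0$ satisfies $\kappa/2\le\rho^*\le\kappa/2+\sigma_*$.
\end{lemma}

\begin{proof}
If $a$ solves \eqref{eq:osc}, then $a\varphi$ solves \eqref{eq:z}. Hence $\sigma_1\le\sigma_*$. By \eqref{eq:Ndot},
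\begin{equation}\label{eq:gronwall}
|\dot N|\le\|v(t)\|_{L^\infty}\big(\|z\|^2+\|\tilde z\|^2\big)\le\omega^{-1}\|v(t)\|_{L^\infty}N,
\end{equation}
so $\sigma_*\le b/(2\omega)$.

Now let $b\ge2\omega^2$. Apply the same bound with $\Lambda^2+\mu$ and $v+\mu$ in place of $\Lambda^2$ and $v$, where $\mu=b-2\omega^2\ge0$. The new norm is equivalent to the old one, and therefore
\[
\sigma_*\le\frac{b+\mu}{2\sqrt{\omega^2+\mu}}=\sqrt{b-\omega^2}.
\]
The control $v=b$ attains this rate in \eqref{eq:osc}.

Finally, $v=0$ gives $\rho=\kappa/2$. By \eqref{eq:reverse}, every nonzero solution satisfies $\|Z(t)\|_X\ge e^{-\sigma_*t-o(t)}$. Since $X^0$ embeds in $X$, this gives $\rho(u)\le\kappa/2+\sigma_*$.
\end{proof}

\begin{remark}\label{rem:L2}
If $v\in L^2(0,\infty;L^\infty(\Omega))$, then \eqref{eq:gronwall} gives $\log N(t)=o(t)$. By Duhamel's formula the same holds for the energy norm, so the decay rate remains $\kappa/2$.
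\end{remark}

We next solve the scalar problem in the form needed later. Since $\sigma_1(\omega,b)=\omega\,\sigma_1(1,b/\omega^2)$, we may take $\omega=1$.

\begin{lemma}\label{lem:scalar}
Let $\omega=1$ and $0<b<1$. Equation \eqref{eq:root} has a unique positive root $\sigma$, and $\sigma_1=\sigma$. There are positive functions $W$ and $w$ on $\R^2\setminus\{0\}$, homogeneous of degrees $2$ and $0$, with $W$ of class $C^1$, having the following property. If $\ddot a+a=f$ with $f$ bounded, and $(a,\dot a)\ne0$, then a.e. along the trajectory
\begin{equation}\label{eq:Wdot}
\dot W=2\sigma W+2w\,\big(\psi f-b|a\psi|\big),\qquad\psi:=\dot a-\sigma a .
\end{equation}
As $b\to0$,
\begin{equation}\label{eq:Wsmall}
\sigma=b/\pi+O(b^2),\qquad W(a,p)=(1+O(b))(a^2+p^2),\qquad w=1+O(b).
\end{equation}
Starting from $a=0$, the periodic control equal to $b$ for a time $t_-$ and then to $-b$ for a time $t_+$ produces growth at rate $\sigma$. The opposite order produces decay at rate $\sigma$.
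\end{lemma}

\begin{proof}
For $\sigma\ge0$, set
\[
q(\xi)=1-b\sgn(\xi-\sigma),\qquad k(\xi)=\frac{\xi-\sigma}{\xi^2+q(\xi)}-\frac{\xi}{\xi^2+1},\qquad F(\sigma)=\int_\R k(\xi)\dd\xi .
\]
Integration shows that $F$ is the left side of \eqref{eq:root} minus its right side. Moreover,
\[
F(0)=\frac12\log\frac{1+b}{1-b},\qquad
-F'(\sigma)=\int_\R\frac{\mathrm d\xi}{\xi^2+q}\in\Big[\frac{\pi}{\sqrt{1+b}},\frac{\pi}{\sqrt{1-b}}\Big].
\]
Thus $F$ has a unique positive root, which equals $b/\pi+O(b^2)$. For this root define
\[
W(a,p)=(a^2+p^2)\exp\Big(2\int_{-\infty}^{p/a}k(\xi)\dd\xi\Big),\qquad
w(a,p)=\frac{W(a,p)}{p^2+q(p/a)\,a^2}.
\]
The function $(1+\xi^2)k(\xi)$ is continuous, is uniformly $O(b)$ as $b\to0$, and tends to $-\sigma$ at $\pm\infty$. Since $\int_\R k=0$, the function $W$ extends in a $C^1$ way across $a=0$, and \eqref{eq:Wsmall} follows.

Away from the isolated zeros of $a$, the ratio $\xi=\dot a/a$ satisfies
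\[
\dot\xi=-(\xi^2+q)+\frac fa-b\sgn(\xi-\sigma),\qquad
\frac{\mathrm d}{\mathrm dt}\log W=2\xi+2\,\frac{\xi-\sigma}{\xi^2+q}\,\dot\xi .
\]
This proves \eqref{eq:Wdot}. Taking $f=va$ gives $\dot W\le2\sigma W$, with equality for $v=b\sgn(\xi-\sigma)$. Under this control, $\xi$ moves from $+\infty$ to $\sigma$ in time $t_-$, and from $\sigma$ to $-\infty$ in time $t_+$. Hence $\sigma_1=\sigma$. Reversing time gives the decaying solution.
\end{proof}

\section{Attainability of the optimal rate}\label{sec:attain}

In this section we show that the upper bound for $\rho^*$ in Lemma~\ref{lem:circle} is an equality for regular states. No smallness or nonresonance condition is needed.

\subsection{Steering through the fundamental mode}

From now on we decompose $z=a\varphi+r$ with $\langle r,\varphi\rangle=0$, and write $R=(r,\dot r)$. When $\Omega=(0,L)$, we extend solutions to odd $2L$-periodic functions of $x$. If $\ddot z-z_{xx}=g$, then
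\begin{equation}\label{eq:dalembert}
(\dot z\pm z_x)(t,x\mp t)=(\dot z\pm z_x)(0,x)+\int_0^tg(s,x\mp s)\dd s .
\end{equation}
Since $H_0^1(0,L)\subset L^\infty$, bounded controls preserve $\mathcal L$. In any dimension, multiplication by a function in $C_c^\infty(\Omega)$ is bounded on $D(\Lambda^s)$ for all $s\ge0$, by interior elliptic regularity and interpolation.

\begin{proposition}\label{prop:steer}
For every $b>0$, system \eqref{eq:z} can be steered in finite time from any nonzero regular state to a nonzero multiple of any other nonzero regular state.
\end{proposition}

\begin{proof}
Let $\mathcal P=\R\varphi\times\R\varphi$. It suffices to steer each nonzero regular state into $\mathcal P\setminus\{0\}$. Indeed, the free flow connects all directions in $\mathcal P$, and \eqref{eq:reverse} then provides a trajectory from $\mathcal P$ to the target. Let $\mathcal X$ be the space, $X^s$ or $\mathcal L$, given by Definition~\ref{def:regular} for the initial state.

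\medskip\noindent\textbf{Step 1: Creating the fundamental mode.}
Suppose $a(0)=\dot a(0)=0$, and let $z^0$ be the free solution. Since $z^0\not\equiv0$ on $Q_1$, there is $\chi\in C_c^\infty(Q_1)$ such that
\[
d:=\int_{Q_1}\chi\,z^0\varphi\,\sin(\omega(1-t))\dd x\dd t\ne0 .
\]
The control $v=\varepsilon\chi$ preserves $\mathcal X$ and gives $a(1)=\varepsilon d/\omega+O(\varepsilon^2)$. We may therefore assume $(a,\dot a)\ne0$.

\medskip\noindent\textbf{Step 2: Making it dominant.}
By \eqref{eq:Wsmall}, we can choose $b'\le b$ so small that
\[
0<\sigma':=\sup_{k\ge2}\sigma_1(\omega_k,b')<\sigma_1(\omega,b').
\]
Wait until $a=0$, and then apply the growth control of Lemma~\ref{lem:scalar} with amplitude $b'$. It does not depend on $x$, so the modes decouple. The pair $(a,\dot a)$ grows at rate $\sigma_1(\omega,b')$.

Applying \eqref{eq:Wdot} and \eqref{eq:Wsmall} to each higher mode gives $\|R(t)\|_{X^s}\le Ce^{\sigma't}$. If $\mathcal X=\mathcal L$, use this bound with $s=0$, and then \eqref{eq:dalembert} for $r$ with $g=(c+v)r$. In both cases $\|R(t)\|_{\mathcal X}\le Ce^{\sigma't}$.

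After a long time, switch the control off and wait less than one period until $\dot a=0$. Shifting time and rescaling the solution, we obtain
\[
Z(0)=(\varphi,0)+R_0,\qquad\|R_0\|_{\mathcal X}\le\varepsilon,
\]
with $\varepsilon$ as small as we wish.

\medskip\noindent\textbf{Step 3: Removing the remainder.}
Let $\tau=1/\omega$. We construct a finite-energy function $\hat r$ on $[0,\tau]$ which has initial state $R_0$, vanishes near $t=\tau$, and satisfies
\begin{equation}\label{eq:absorb}
|\hat r|+|g|\le C\varepsilon\varphi,\qquad g:=\partial_t^2\hat r+\Lambda^2\hat r .
\end{equation}
For small $\varepsilon$, the function $z=\varphi\cos\omega t+\hat r$ is then at least $\varphi/4$. It solves \eqref{eq:z} with $v=g/z$, where $|v|\le4C\varepsilon\le b$, and it ends in $\mathcal P\setminus\{0\}$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\tau/3]$ and to $0$ on $[2\tau/3,\infty)$. If $\mathcal X=X^s$, take $\hat r=\chi(t)r^0$, where $r^0$ is the free solution with data $R_0$. Then $g=\ddot\chi r^0+2\dot\chi\dot r^0$, and \eqref{eq:absorb} follows from \eqref{eq:H}.

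If $\mathcal X=\mathcal L$, write the solution of $\Box r:=\ddot r-r_{xx}=0$ with data $R_0$ as $F(t+x)-F(t-x)$. Here $F$ is $2L$-periodic and $\|F\|_{W^{1,\infty}}\le C\varepsilon$. Let $\ell(x)=\frac L{2\pi m}\sin\frac{2\pi mx}L$, with the integer $m$ so large that $|\ell|<\tau/4$. Put
\[
P(t,x)=\chi(t+\ell(x))F(t+x),\qquad\hat r(t,x)=P(t,x)-P(t,-x).
\]
This function has the required initial and final values, and
\[
\Box P=\Box\big[\chi(t+\ell)\big]\,F(t+x)+2\chi'(t+\ell)\,(1-\ell')\,F'(t+x).
\]
Both $P$ and the first term on the right are periodic in $x$, with Lipschitz norm $O(\varepsilon)$. Their odd parts vanish at $0$ and $L$, and so are $O(\varepsilon\varphi)$. The odd part of the second term is $O(\varepsilon\varphi)$ because $1-\ell'$ vanishes on $L\mathbb Z$. Since $g=\Box\hat r-c\hat r$, this proves \eqref{eq:absorb}.
\end{proof}

\subsection{The value of the problem}

It remains to find smooth targets from which the decay is almost optimal.

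\begin{lemma}\label{lem:floquet}
If $0<\sigma<\sigma_*$, there are a periodic control with $|v|\le b$ and a nonzero solution of \eqref{eq:z} such that $Z(0)\in\bigcap_sX^s$ and $\|Z(t)\|_{X^0}\le Ce^{-\sigma t}$.
\end{lemma}

\begin{proof}
We use the following result \cite[Theorem~1.3]{Mor}. Let $\mathsf A$ be a nonempty precompact set of bounded operators on a Banach space, and $\mathsf A^k$ the set of products of $k$ of its elements. Then
\begin{equation}\label{eq:BW}
\lim_{k}\sup_{A\in\mathsf A^k}\|A\|^{1/k}
=\max\Big\{\lim_{k}\sup_{A\in\mathsf A^k}\|A\|_\chi^{1/k},\ \limsup_{k}\sup_{A\in\mathsf A^k}\operatorname{spr}(A)^{1/k}\Big\},
\end{equation}
where $\|\cdot\|_\chi$ is the Hausdorff measure of noncompactness and $\operatorname{spr}$ is the spectral radius.

Take $\mathsf A=\{U_v(1):|v|\le b\}$ on the complexification of $X$. Let $\Pi_m$ be the projection onto frequencies at least $\omega_m$. Then $\|\Pi_mB_v\|+\|B_v\Pi_m\|\le2b(\omega\omega_m)^{-1/2}$. The formulas
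\[
K_v:=U_v(1)-S(1)=\int_0^1S(1-t)B_{v(t)}U_v(t)\dd t=\int_0^1U_v(1,t)B_{v(t)}S(t)\dd t
\]
show that $\|\Pi_mK_v\|+\|K_v\Pi_m\|\to0$ uniformly in $v$. Hence each $K_v$ is compact and $\mathsf A$ is precompact. Every product is a compact perturbation of a unitary operator, so its measure of noncompactness is at most $1$.

By \eqref{eq:BW}, there are $T$ and $v$ with $\operatorname{spr}(U_v(T))>e^{\sigma T}$. Outside the closed unit disc, the spectrum of $U_v(T)$ consists of isolated eigenvalues. Thus there is such an eigenvalue $\mu$ with $|\mu|>e^{\sigma T}$.

Choose $v_j\in C_c^\infty(Q_T)$ with $|v_j|\le b$ and $v_j\to v$ a.e. The embedding $D(\Lambda^{1/2})\subset L^2$ is compact, so $\|B_{v_j(t)}-B_{v(t)}\|\to0$ for a.e.\ $t$. Hence $U_{v_j}(T)\to U_v(T)$ in norm. Isolated eigenvalues persist under such perturbations, so we may assume $v\in C_c^\infty(Q_T)$.

Now $U_v(T)-S(T)$ maps $X^s$ into $X^{s+1}$ for all $s\ge-1/2$. An eigenvector satisfies
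\[
Z=(\mu-S(T))^{-1}\big(U_v(T)-S(T)\big)Z,
\]
so it belongs to every $X^s$. By \eqref{eq:reverse}, $JZ$ is an eigenvector with eigenvalue $1/\mu$ for the reversed control. Extend that control periodically, and take a nonzero real or imaginary part of the solution.
\end{proof}

\begin{theorem}[The optimal rate]\label{thm:rate}
Under the standing assumptions, $\sigma_*>0$, and every nonzero regular state satisfies
\[
\rho^*(y_0,y_1)=\kappa/2+\sigma_* .
\]
If $n=1$, every state in $X^0\setminus\mathcal L$ satisfies $\rho^*(y_0,y_1)=\kappa/2$.
\end{theorem}

\begin{proof}
The number $\sigma_1$ is nondecreasing in $b$, so $\sigma_*\ge\sigma_1>0$ by Lemma~\ref{lem:scalar}. Given $0<\sigma<\sigma_*$, Proposition~\ref{prop:steer} steers a regular state to a multiple of the state in Lemma~\ref{lem:floquet}. Hence $\rho^*\ge\kappa/2+\sigma$. Letting $\sigma\uparrow\sigma_*$ and using Lemma~\ref{lem:circle} proves the first claim.

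Let $n=1$, and suppose that $\rho(u)>\kappa/2$ for some $u$. Then $Z$ decays exponentially in $X^0$, so $g=(c+v)z$ belongs to $L^1(0,\infty;L^\infty)$. Letting $t\to\infty$ in \eqref{eq:dalembert} shows that $(\dot z\pm z_x)(0)\in L^\infty$. The initial state therefore lies in $\mathcal L$.
\end{proof}

\section{Second-order analysis at the fundamental mode}\label{sec:second}

Fix a compact interval $I\subset(-\infty,\lambda_1)$, and let $c\in I$. In this section and in Section~\ref{sec:away} we rescale time so that $\omega=1$. This replaces $\Lambda$ by $\Lambda/\omega$ and $b$ by $b/\omega^2$. There is $\gamma>0$ such that
\[
1-1/\omega_k\ge\gamma\qquad\text{for all }k\ge2,\ c\in I .
\]
For small $b$, let $\sigma=\sigma_1$ and $W$ be as in Lemma~\ref{lem:scalar}, with $W(0,0)=0$. Put $N_\perp=N[r]$, so that $N=a^2+\dot a^2+N_\perp$. Our Lyapunov functional is
\begin{equation}\label{eq:V}
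V:=W(a,\dot a)+N_\perp=(1+O(b))\,N .
\end{equation}

The first lemma measures the effect of switching times that depend on $x$.

\begin{lemma}\label{lem:kink}
Let $\ell_j\to\ell=\cos(\cdot-t_0)$ in $W^{1,\infty}(-1,T+1)$, and let $\mathcal C=C^{1/2}([0,T];L^2(\Omega))$.
\begin{enumerate}
\item There is $C$ such that, for all large $j$ and all $f\in\mathcal C$,
\begin{equation}\label{eq:kink1}
\int_{Q_T}\varphi\,\big(|f|-|\ell_j|\varphi\big)_+\le C\|f\|_{\mathcal C}^2 .
\end{equation}
\item Let $0<\varepsilon_j\to0$. Let $f_j$ be bounded in $\mathcal C$ and converge to $f$ in $C([0,T];L^2)$. Then the functions $m_j=\big(|\ell_j|\varphi+\varepsilon_j\sgn(\ell_j)f_j\big)_-$ satisfy
\begin{equation}\label{eq:kink2}
\|m_j\|_{L^2(Q_T)}=o(\varepsilon_j),\qquad
\limsup_{j}\frac1{\varepsilon_j^2}\int_{Q_T}2\varphi\,m_j\le\sum_{\substack{\tau\in[0,T]\\ \ell(\tau)=0}}\|f(\tau)\|^2 .
\end{equation}
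\end{enumerate}
\end{lemma}

\begin{proof}
We use two elementary facts, valid for $k>0$:
\[
(x-k)_+\le\frac{x^2}{4k},\qquad\int_\R\big(k|t|+x\sgn t\big)_-\dd t=\frac{x^2}{2k}.
\]
Extend $f_j$ outside $[0,T]$ by its endpoint values. Fix $\theta\in(0,1/3)$ and a small $d>0$ with $\cos2d>1-\theta$. Each zero $\tau\in[0,T]$ of $\ell$ is the limit of zeros $\tau_j$ of $\ell_j$. For large $j$, the function $\ell_j$ changes sign at $\tau_j$, and $|\ell_j(t)|\ge(1-\theta)|t-\tau_j|$ when $|t-\tau_j|\le d$. On this interval,
\[
m_j\le\Big((1-2\theta)|t-\tau_j|\varphi+\varepsilon_j\sgn(\ell_j)f_j(\tau_j)\Big)_-
+\frac{\varepsilon_j^2|f_j(t)-f_j(\tau_j)|^2}{4\theta|t-\tau_j|\varphi}.
\]
Its contribution to $\int2\varphi m_j$ is therefore at most
\begin{equation}\label{eq:near}
\varepsilon_j^2\Big(\frac{\|f_j(\tau_j)\|^2}{1-2\theta}+\frac d\theta\|f_j\|_{\mathcal C}^2\Big).
\end{equation}
Let $E_j=\{\varepsilon_j|f_j|>|\ell_j|\varphi\}\subset Q_T$. Everywhere, $m_j\le\varepsilon_j|f_j|\mathbf 1_{E_j}$. Outside the intervals just considered, $|\ell_j|\ge c_d>0$, and so
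\begin{equation}\label{eq:far}
\varphi\,m_j\le c_d^{-1}\varepsilon_j^2f_j^2\,\mathbf 1_{E_j}.
\end{equation}

Under the assumptions of part 2, we have $|E_j|\to0$, since $|\ell|\varphi>0$ a.e. The functions $f_j^2$ are uniformly integrable, so $\int_{E_j}f_j^2\to0$. This gives the first claim in \eqref{eq:kink2}. The second follows from \eqref{eq:near} and \eqref{eq:far} by letting $j\to\infty$, then $d\to0$, then $\theta\to0$.

For part 1, keep $\theta$ and $d$ fixed. Apply \eqref{eq:near} and \eqref{eq:far} with $\varepsilon_j=1$ to $f$ and to $-f$, and add the results.
\end{proof}

The next lemma bounds the quadratic form that will appear as the second variation.

\begin{lemma}\label{lem:hessian}
Let $T\ge\pi$ and $\bar a=\cos(\cdot-t_0)$. Let $\varrho$ be a free solution orthogonal to $\varphi$, with $N[\varrho]\le1$. Then
\[
\mathcal Q:=\sum_{\bar a(\tau)=0}\|\varrho(\tau)\|^2+\sum_{\dot{\bar a}(\tau')=0}\|\tilde\varrho(\tau')\|^2
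+\int_0^T\sgn(\bar a\dot{\bar a})\langle\varrho,\tilde\varrho\rangle\dd t\le\frac T\pi(1-\gamma^2)+2,
\]
where the sums run over $[0,T]$.
\end{lemma}

\begin{proof}
Both $\mathcal Q$ and $N$ are diagonal in an orthonormal eigenbasis. It is enough to prove the bound, multiplied by $N$, for one scalar mode of frequency $\omega_k$, $k\ge2$. For such a mode, $A:=\varrho^2+\tilde\varrho^2$ is constant, $N=\omega_kA$, and $\varrho\tilde\varrho=\frac1{2\omega_k}\frac{\mathrm d}{\mathrm dt}\varrho^2$.

Consider a quarter period between a zero $\tau$ of $\bar a$ and an adjacent zero $\tau'$ of $\dot{\bar a}$. Assign to it half of each of its two endpoint terms. The product $\bar a\dot{\bar a}$ is positive there if $\tau<\tau'$, and negative otherwise. In both cases the contribution is
\begin{align*}
\frac{\varrho(\tau)^2+\tilde\varrho(\tau')^2}2+\frac{\varrho(\tau')^2-\varrho(\tau)^2}{2\omega_k}
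&=\frac A2+\frac12\Big(1-\frac1{\omega_k}\Big)\big(\varrho(\tau)^2-\varrho(\tau')^2\big)\\
&\le\frac A2\Big(2-\frac1{\omega_k}\Big)=\frac N2\Big(1-\Big(1-\frac1{\omega_k}\Big)^2\Big).
\end{align*}
There are at most $2T/\pi$ complete quarter periods. What remains consists of two half endpoint terms and at most two incomplete intervals. Each contributes at most $A/2\le N/2$.
\end{proof}

We can now prove optimality near the fundamental mode. The control is arbitrary here, and need not be close to the square wave.

\begin{proposition}\label{prop:local}
There are $T,\delta>0$, depending only on $\Omega$ and $I$, with the following property. If $c\in I$ and $0<b\le\delta$, every nonzero solution of \eqref{eq:z} with $N_\perp(0)\le\delta N(0)$ satisfies
\begin{equation}\label{eq:local}
\log\frac{V(T)}{V(0)}\le2\sigma T-\delta b\int_0^T\frac{N_\perp}N\dd t .
\end{equation}
\end{proposition}

\begin{proof}
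Fix $T>2\pi/\gamma^2$, and suppose that the claim fails for a sequence $\delta\to0$. We omit the index of the sequence and pass to subsequences when needed. All constants below are uniform along the sequence.

We have $b\to0$, and we may assume that $c$ converges in $I$. Set $v=0$ outside $[0,T]$, and normalize $a(0)^2+\dot a(0)^2=1$. Then $\varepsilon^2:=N_\perp(0)\to0$, and $N\to1$ uniformly by \eqref{eq:gronwall}. Since $\ddot a+a=O(b)$, we may assume that
\[
a\to\bar a=\cos(\cdot-t_0),\qquad\psi=\dot a-\sigma a\to\dot{\bar a}\qquad\text{in }W^{1,\infty}(-1,T+1).
\]
Thus Lemma~\ref{lem:kink} applies to both $a$ and $\psi$.

Let $G=vz/b$, $s_a=\sgn a$ and $s_\psi=\sgn\psi$. Define
\[
m=(|a|\varphi+s_ar)_-,\qquad h=|z|-s_\psi G,\qquad
M=\int_{Q_T}2\varphi m,\qquad H=\int_{Q_T}|\psi|\varphi h .
\]
Since $|G|\le|z|$, we have $0\le h\le2|z|$. The number $H$ measures the deviation from the control that is best for the fundamental mode. From $|z|=|a|\varphi+s_ar+2m$ we obtain
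\begin{equation}\label{eq:G}
G=s_\psi\big(|a|\varphi+s_ar+2m-h\big),\qquad|s_ar+2m|\le|r| .
\end{equation}
Finally, write $r=r^0+br^1$. Here $r^0$ is free with the same data as $r$, and $r^1$ has zero data and is forced by the part of $G$ orthogonal to $\varphi$.

\medskip\noindent\textbf{Step 1: The forced part.} We claim that
\begin{equation}\label{eq:r1}
\sup_{[0,T]}N[r^1]\le C(\varepsilon^2+H).
\end{equation}
Let $\vartheta$ be a free solution orthogonal to $\varphi$, with $N[\vartheta]=1$. Put $h'=\min(h,2|a|\varphi)$, so that $h\le h'+2|r|$. By \eqref{eq:Ndot} and \eqref{eq:G}, for $0\le t\le T$,
\[
\big|(R^1(t),\Theta(t))_X\big|\le3T\sup_{[0,T]}\|r\|+\int_{Q_T}h'|\tilde\vartheta| .
\]
For every $\lambda>0$,
\[
\lambda h'|\tilde\vartheta|\le h|\psi|\varphi+2|a|\varphi\,\big(\lambda|\tilde\vartheta|-|\psi|\varphi\big)_+ .
\]
By \eqref{eq:holder} and \eqref{eq:kink1}, this gives $\int h'|\tilde\vartheta|\le H/\lambda+C\lambda$. Optimizing in $\lambda$ and taking the supremum over $\vartheta$, we find
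\[
\sup N[r^1]^{1/2}\le C\big(\sup\|r\|+\sqrt H\big).
\]
Since $\|r\|\le\varepsilon+bN[r^1]^{1/2}$ and $b\to0$, estimate \eqref{eq:r1} follows.

Put $K=(R^0(T),R^1(T))_X=\int_0^T\langle G,\tilde r^0\rangle\dd t$. Using \eqref{eq:r1}, and \eqref{eq:kink1} with $f=r$, we obtain
\begin{equation}\label{eq:apriori}
\sup_{[0,T]}N_\perp+M\le C(\varepsilon^2+b^2H),\qquad|K|\le C\varepsilon\big(\varepsilon+\sqrt H\big).
\end{equation}

\medskip\noindent\textbf{Step 2: The balance of $V$.}
Apply \eqref{eq:Wdot} with $f=b\langle G,\varphi\rangle$. By \eqref{eq:G} and $\langle r,\varphi\rangle=0$,
\[
\psi f-b|a\psi|=b|\psi|\langle2m-h,\varphi\rangle .
\]
Since $m,h\ge0$, $|\psi|\le1+o(1)$ and $e^{-2\sigma t}w=1+o(1)$, it follows that
\[
\frac{e^{-2\sigma T}W(T)-W(0)}{2b}\le(1+o(1))M-(1-o(1))H .
\]
For the higher modes we have
\[
N_\perp(T)=\varepsilon^2+2bK+b^2N[r^1](T),\qquad\frac{1-e^{-2\sigma T}}{2b}\to\frac T\pi .
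\]
The failure of \eqref{eq:local}, together with $\log x\le x-1$ and \eqref{eq:apriori}, gives
\[
e^{-2\sigma T}V(T)-V(0)>-C\delta b\,(\varepsilon^2+H).
\]
Combining these relations with \eqref{eq:r1} and \eqref{eq:apriori}, we arrive at
\begin{equation}\label{eq:balance}
\frac T\pi\,\varepsilon^2<M+K-H+o(1)\,(\varepsilon^2+H).
\end{equation}
In particular, $H<C\varepsilon^2+C\varepsilon\sqrt H+o(1)H$. Hence, far enough along the sequence, $\varepsilon>0$ and $H\le C\varepsilon^2$.

\medskip\noindent\textbf{Step 3: Passage to the limit.}
The functions $r^0/\varepsilon$ and $\tilde r^0/\varepsilon$ are bounded in $\mathcal C$ and in $L^\infty(0,T;D(\Lambda^{1/2}))$. By the Arzel\`a--Ascoli theorem, they converge in $C([0,T];L^2)$ along a subsequence. Passing to the limit in each mode, we see that the limits are $\varrho$ and $\tilde\varrho$, where $\varrho$ is free for the limiting value of $c$, is orthogonal to $\varphi$, and satisfies $N[\varrho]\le1$. By \eqref{eq:r1} and \eqref{eq:holder}, $r/\varepsilon$ is bounded in $\mathcal C$ and also converges to $\varrho$. Thus \eqref{eq:kink2} gives
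\[
\limsup\frac M{\varepsilon^2}\le\sum_{\bar a(\tau)=0}\|\varrho(\tau)\|^2 .
\]
Next, by \eqref{eq:G} and $\langle\tilde r^0,\varphi\rangle=0$,
\[
K-H=\int_0^Ts_as_\psi\langle r,\tilde r^0\rangle\dd t+2\int_0^Ts_\psi\langle m,\tilde r^0\rangle\dd t
-\int_{Q_T}h\,\big(|\psi|\varphi+s_\psi\tilde r^0\big).
\]
The first term, divided by $\varepsilon^2$, tends to the integral in $\mathcal Q$. The second is $o(\varepsilon^2)$, because $\|m\|_{L^2(Q_T)}=o(\varepsilon)$. The last term, including its sign, is at most
\[
\int_{Q_T}2\big(|a|\varphi+|r|\big)\,m',\qquad m':=\big(|\psi|\varphi+s_\psi\tilde r^0\big)_- .
\]
By \eqref{eq:kink2} applied to $\psi$, this is at most $\varepsilon^2\sum_{\dot{\bar a}(\tau')=0}\|\tilde\varrho(\tau')\|^2+o(\varepsilon^2)$.

Dividing \eqref{eq:balance} by $\varepsilon^2$ and using Lemma~\ref{lem:hessian}, we conclude that
\[
\frac T\pi\le\mathcal Q\le\frac T\pi(1-\gamma^2)+2 .
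\]
This contradicts $T>2\pi/\gamma^2$.
\end{proof}

\section{Global optimality}\label{sec:global}

We now treat the states not covered by Proposition~\ref{prop:local}, and then combine the two estimates.

\subsection{States away from the fundamental mode}\label{sec:away}

We keep the normalization of Section~\ref{sec:second}. Call $c$ \emph{resonant} if the numbers $\sqrt{\lambda_k-c}$, $k\ge1$, are linearly dependent over $\mathbb Q$. The $\lambda_k$ are listed without repetition, so multiple eigenvalues do not by themselves cause resonance.

\begin{lemma}\label{lem:average}
For each $\eta>0$ there is a finite set of resonant values in $I$ such that, for every other $c\in I$ and all $T\ge T_0(c,\eta)$, every free solution with $N=1$ satisfies
\[
\frac1T\int_{Q_T}2|z\tilde z|\le\frac2\pi\big(\|z(0)\|^2+\|\tilde z(0)\|^2\big)+\eta .
\]
\end{lemma}

\begin{proof}
The function $\zeta=z-i\tilde z$ solves $\dot\zeta=i\Lambda\zeta$. Thus $\zeta=\sum_ke^{i\omega_kt}\zeta_k$, where the $\zeta_k$ lie in distinct eigenspaces and $\sum_k\omega_k\|\zeta_k\|^2=1$. We have
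\[
\int_\Omega2|z\tilde z|=\Phi(\zeta):=\int_\Omega|\operatorname{Im}(\zeta^2)|,
\]
and $\Phi$ is $2$-Lipschitz on the unit ball of $L^2$. Choose $p$ with $2\omega_{p+1}^{-1/2}\le\eta/3$ for all $c\in I$. Discarding the terms with $k>p$ changes $\Phi$ by at most $\eta/3$.

On the torus $\mathbb T^p$, the function $F(\theta)=\Phi\big(\sum_{k\le p}e^{i\theta_k}\zeta_k\big)$ is bounded by $1$ and is $2$-Lipschitz. For $\xi\in\mathbb C$, the average of $|\operatorname{Im}(e^{2is}\xi^2)|$ in $s$ is $\frac2\pi|\xi|^2$. Averaging first along the direction $(1,\dots,1)$, we find that the mean of $F$ is
\[
\frac2\pi\sum_{k\le p}\|\zeta_k\|^2\le\frac2\pi\|\zeta(0)\|^2 .
\]
A Fej\'er mean of order $D=D(p,\eta)$ approximates $F$ uniformly within $\eta/3$. It has the same mean as $F$, and its coefficients are bounded by $1$. Suppose that
\begin{equation}\label{eq:nonres}
\sum_{k\le p}l_k\sqrt{\lambda_k-c}\ne0\qquad\text{for all }l\in\mathbb Z^p\text{ with }0<|l|_\infty\le D .
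\end{equation}
Then, along $\theta_k=\omega_kt$, the time averages of the nonconstant terms are $O(1/T)$, uniformly in the solution. This proves the inequality.

It remains to count the values of $c$ that violate \eqref{eq:nonres}. Given $l\ne0$, let $k$ be the first index with $l_k\neq0$. The sum is analytic for $c<\lambda_k$, and its derivative is unbounded as $c\uparrow\lambda_k$. It is therefore not identically zero, and has finitely many zeros in $I$.
\end{proof}

Let $\delta$ be given by Proposition~\ref{prop:local}. Put $\eta=\gamma\delta/(2\pi)$, and let $\mathcal E_I$ be the corresponding finite set in Lemma~\ref{lem:average}.

\begin{proposition}\label{prop:away}
For $c\in I\setminus\mathcal E_I$ there are $T',b_1>0$ such that, if $0<b\le b_1$, every solution of \eqref{eq:z} with $N_\perp(0)>\delta N(0)$ satisfies
\[
\log\frac{V(T')}{V(0)}\le2\sigma T'-\eta bT' .
\]
\end{proposition}

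\begin{proof}
Normalize $N(0)=1$. Then
\[
\|z(0)\|^2+\|\tilde z(0)\|^2\le1-\gamma N_\perp(0)\le1-2\pi\eta .
\]
On $[0,T']$, the solution differs in $X$ from the free one by at most $C_{T'}b$. For $T'\ge T_0(c,\eta)$, identity \eqref{eq:Ndot} and Lemma~\ref{lem:average} give
\[
\log N(T')\le N(T')-1\le bT'\Big(\frac2\pi-3\eta\Big)+C_{T'}b^2 .
\]
By \eqref{eq:V}, $\log(V(T')/V(0))\le\log N(T')+C_0b$ with an absolute constant $C_0$. Fix $T'\ge\max(T_0,C_0/\eta)$. Since $2\sigma=2b/\pi+O(b^2)$, the claim follows for small $b$.
\end{proof}

\subsection{The exact rate}

We return to the original time scale, and still write $N_\perp=N[r]$.

\begin{theorem}[Reduction to one oscillator]\label{thm:main}
There is a set $\mathcal E\subset(-\infty,\lambda_1)$ of resonant values, depending only on $\Omega$ and finite in each compact subinterval, and for each $c\notin\mathcal E$ there is $b_0=b_0(\Omega,c)\in(0,\omega^2)$, with the following property. Assume that
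\[
\textup{(i)}\quad c\notin\mathcal E\ \text{ and }\ 0<b\le b_0,\qquad\text{or}\qquad\textup{(ii)}\quad b\ge2\omega^2 .
\]
Then $\sigma_*=\sigma_1(\omega,b)$. This number is the root of \eqref{eq:root} in case \textup{(i)}, and equals $\sqrt{b-\omega^2}$ in case \textup{(ii)}.

For every nonzero regular state, the supremum in \eqref{P} is attained and equals $\kappa/2+\sigma_1$. One optimal control is independent of $x$ after a finite time. From then on, it alternates between $\alpha$ for a time $t_+$ and $\beta$ for a time $t_-$ in case \textup{(i)}, and it equals $\beta$ in case \textup{(ii)}.

In case \textup{(i)} there are also $C,\eta_0>0$, depending on $\Omega$, $c$ and $b$, such that every nonzero solution of \eqref{eq:z} satisfies
\begin{equation}\label{eq:global}
\Big|\log\frac{N(t)}{N(0)}\Big|\le C+2\sigma_1t-\eta_0\int_0^t\frac{N_\perp(s)}{N(s)}\dd s\qquad\text{for all }t\ge0 .
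\end{equation}
\end{theorem}

\begin{proof}
Cover $(-\infty,\lambda_1)$ by a locally finite family of compact intervals $I$, and let $\mathcal E$ be the union of the sets $\mathcal E_I$. Let $c\notin\mathcal E$, choose $I$ containing $c$, and rescale so that $\omega=1$. Take $b\le\min(\delta,b_1,1/2)$.

Divide the time axis into consecutive intervals as follows. If $N_\perp\le\delta N$ at the left endpoint, take an interval of length $T$ and apply Proposition~\ref{prop:local}. Otherwise take one of length $T'$ and apply Proposition~\ref{prop:away}. Since $N_\perp\le N$, the increment of $\log V$ over each interval is at most the integral of
\[
2\sigma_1-b\min(\delta,\eta)\,N_\perp/N .
\]
Add these inequalities. On the last incomplete interval use \eqref{eq:gronwall}, and at the endpoints use \eqref{eq:V}. This gives the upper bound for $\log(N(t)/N(0))$ in \eqref{eq:global}. Applying it to $z(t-\cdot)$ gives the lower bound. Hence $\sigma_*\le\sigma_1$ in case (i). The reverse inequality and case (ii) are contained in Lemma~\ref{lem:circle}.

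In case (i), use Proposition~\ref{prop:steer} to steer $Z$ to a nonzero multiple of $(0,\varphi)$, and then apply the decay control of Lemma~\ref{lem:scalar}. In case (ii), steer it to a nonzero multiple of $(\varphi,-\sigma_1\varphi)$, and then apply $v=b$. In both cases $\rho(u)=\kappa/2+\sigma_1$, which is optimal by Lemma~\ref{lem:circle}.
\end{proof}

\begin{remark}
Estimate \eqref{eq:global} is a global counterpart of a quadratic growth condition. In case (i), every optimal trajectory from a regular state has $\log N(t)\le-2\sigma_1t+o(t)$. Hence $t^{-1}\int_0^tN_\perp/N\to0$, so every such trajectory concentrates, on average, on the fundamental mode.
\end{remark}

\begin{remark}
The theorem applies to the unforced equation of \cite{EMD} on the unit cube, that is, $\Omega=(0,1)^n$, $\kappa=1$ and $|u|\le b$. Here $c=1/4$ and $\lambda_k=\pi^2m_k$ with integers $m_k$. A resonance would make $x=1/(4\pi^2)$ a zero of $\sum_kl_k\sqrt{m_k-x}$ for some nonzero, finitely supported integer sequence $l$. The product of these sums over all choices of signs is a polynomial in $x$ with integer coefficients. It is nonzero, by the last paragraph of the proof of Lemma~\ref{lem:average}. Since $\pi$ is transcendental, $c\notin\mathcal E$. Thus, for all sufficiently small $b$ and all nonzero regular data,
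\[
\rho^*=\tfrac12+\sigma_1\Big(\sqrt{n\pi^2-\tfrac14},\,b\Big).
\]
\end{remark}

Finally, we determine when a quadratic tracking term with target in $L^2(Q)$ is finite on the whole of $\Uad$.

\begin{corollary}\label{cor:stab}
Assume \textup{(i)} or \textup{(ii)}, and add a force $f$ to the right side of \eqref{eq:state}. Then $y_u\in L^2(Q)$ for all $u\in\Uad$, all data in $X^0$ and all $f\in L^2(Q)$ if and only if $\kappa>2\sigma_1(\omega,b)$.
\end{corollary}

\begin{proof}
Suppose $\kappa>2\sigma_1$, and let $0<\mu<\kappa/2-\sigma_1$. Theorem~\ref{thm:main} and Duhamel's formula give, uniformly in $u$,
\[
\|y_u(t)\|\le Ce^{-\mu t}\|(y_0,y_1)\|_{X^0}+C\int_0^te^{-\mu(t-s)}\|f(s)\|\dd s .
\]
Young's inequality then gives $y_u\in L^2(Q)$. If $\kappa\le2\sigma_1$, take $f=0$, and let $a$ be the solution of \eqref{eq:osc} growing at rate $\sigma_1$ from Lemma~\ref{lem:scalar} or Lemma~\ref{lem:circle}. Then $e^{-\kappa t/2}a\varphi\notin L^2(Q)$.
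\end{proof}

\section{Conclusion}\label{sec:conclusion}

For an underdamped wave equation, bounded stiffness modulation improves the optimal decay rate of every nonzero regular state by the same amount $\sigma_*>0$. For narrow boxes with $c\notin\mathcal E$, and for boxes with $b\ge2\omega^2$, this amount is exactly the one predicted by the model with one degree of freedom. In these cases, spatial variation of the control is useful during a finite initial phase, but it cannot improve the asymptotic rate.

We have not proved $\sigma_*=\sigma_1$ for $b_0<b<2\omega^2$, nor for $c\in\mathcal E$ with $b<2\omega^2$. There we have only $\sigma_1\le\sigma_*\le b/(2\omega)$, and the ratio of these bounds tends to $\pi/2$ as $b\to0$. In particular, the undamped string with a narrow symmetric box is resonant. Theorem~\ref{thm:rate} applies to it, but we do not obtain its exact rate. Our controls are open-loop, and it remains open whether a state feedback can achieve the optimal rate.

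\end{document}
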